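\documentclass[a4paper,oneside,11pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Censoring and the existence of optimal tests\\ in forecast evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a forecast is judged only on a region of interest, the censored likelihood rule yields uniformly most powerful tests, although the density is unspecified outside the region. We ask which other aspects of a distribution, and which other scores, share this property. Observations are independent and identically distributed, and their density with respect to a reference distribution is only assumed to be bounded and bounded away from zero.
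First, consider a functional which is identified by bounded functions. We show that it admits uniformly most powerful tests between any two of its values, for all sample sizes and levels, if and only if it is, up to relabelling, the distribution of a statistic or a $\Lambda$-quantile of a statistic. The optimal tests are then censored likelihood ratio tests or sign tests.
Second, consider an arbitrary functional and a strictly consistent scoring function with bounded score differences. Unless it is a censored logarithmic score or a score for a single binary event, at each level below $1/2$ there is a testing problem in which thresholding the summed score differences misses the optimal type II error by a factor of at least $e^{c\sqrt n}$. This characterizes the censored likelihood rule among strictly locally proper weighted scoring rules with bounded differences, the binary case apart.
\end{abstract}

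\section{Introduction}

Users of a probabilistic forecast seldom care about all of it. They may need the density of losses beyond a threshold, the conditional distribution of rainfall given that it is heavy, a prediction interval, or just the mean. Each of these aspects is a functional $T$ of the predictive distribution, and forecasts of it are compared by scoring functions which are consistent for $T$ \citep{gneiting}. For regions of interest, such scores were constructed by \citet{diks}, \citet{gneitingranj} and \citet{pelenis}.

There are many consistent scores for the same functional, and a natural way to choose among them is by the power of the resulting tests. For the whole distribution, the Neyman--Pearson lemma selects the logarithmic score, which led \citet{lerch} to question what can be gained by weighting. \citet{hk} replied that focusing on a region $A$ changes the testing problem, since both hypotheses then specify the density on $A$ only. They proved that the censored likelihood rule of \citet{diks} gives a minimax test for these composite hypotheses, and a uniformly most powerful (UMP) test for a single observation. The localized Neyman--Pearson lemma of \citet{depunder} gives the UMP property for every sample size.

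The mechanism behind these results is partial sufficiency in the sense of \citet{fraser}, who used it to prove optimality of the sign test. Thus there are two classical types of functionals with UMP tests in spite of an infinite-dimensional nuisance parameter: censored distributions and quantiles. These results leave open whether there are others, and whether other targets of forecasting have an optimal score of their own.

In this paper we prove converses to both statements, for independent observations with a bounded log-density. Our first theorem concerns functionals which are identified by bounded functions. These may be real-valued, vector-valued or function-valued. If UMP tests of any form exist for all pairs of values, sample sizes and levels, then the functional is the distribution of a statistic or a $\Lambda$-quantile of a statistic. Our second theorem concerns tests based on score differences, as used by \citet{hk}. It needs no identifiability, only a single level below $1/2$, and only a rough asymptotic form of optimality. Among strictly consistent scoring functions with bounded differences, this requirement leaves just the censored logarithmic scores and the scores for one binary event.

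The closest earlier converse that we know of is due to \citet{pfanzagl}. For a \emph{simple} null hypothesis, he showed that the existence of UMP tests for all sample sizes forces a one-parameter exponential family. We use his idea in one step. The main difficulty here is that the null hypotheses are composite and their most powerful tests are not known explicitly. Other work asks when there are least favourable pairs \citep{huber} or any non-trivial test \citep{larsson}. \citet{flm} use the Neyman--Pearson lemma to motivate the choice of a scoring function under parametric assumptions.

Section \ref{sec:functionals} introduces the functionals and scores under study. Section \ref{sec:testing} states the two characterizations and applies them to common targets and weighted scoring rules. Section \ref{sec:discuss} discusses their scope, and Section \ref{sec:proofs} contains the proofs.

\section{Functionals and scoring functions}\label{sec:functionals}

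Let $(\cX,\cF,\mu)$ be a probability space, and let $\cP$ be the class of all distributions $P$ whose $\mu$-density $p$ is bounded and bounded away from zero. The bounds may depend on $P$. Functions on $\cX$ are measurable, and relations between functions, sets or $\sigma$-algebras are understood up to null sets. We write $Pf=\int f\,dP$, $P^n$ for the product measure, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

A {\sl functional} is a non-constant map $T$ from $\cP$ onto an arbitrary set. Its {\sl level sets} are the sets $\{P:T(P)=t\}$. Two functionals are {\sl equivalent} if they have the same level sets. For a level set $C$ let
\[ V_C=\{f:\cX\to\R \text{ bounded}:\ Pf \text{ is the same for all } P\in C\}.\]
We call $T$ {\sl identifiable} if for every level set $C$ and every $Q\in\cP\setminus C$ there is a bounded $f$ with $Pf=0$ for all $P\in C$ and $Qf\ne0$. Thus level sets are defined by moment equations with bounded functions, possibly infinitely many, and in particular they are convex. Equations of this kind underlie calibration backtests \citep{nolde}. In terms of testing, the condition says that against each $Q\notin C$ some test based on one observation has constant size on $C$ and larger power at $Q$.

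A {\sl scoring function} $S(t,x)$ is the loss of the report $t$ at the outcome $x$. We assume throughout that each {\sl score difference} $S(t_0,\cdot)-S(t_1,\cdot)$ is bounded. The scoring function is {\sl strictly consistent} for $T$ if
\[ P\big(S(t,\cdot)-S(T(P),\cdot)\big)>0,\qquad P\in\cP,\ t\neq T(P).\]

For a sub-$\sigma$-algebra $\cG\subset\cF$, we call $T(P)=P|_\cG$ a {\sl censoring functional}. In other words, $T(P)$ is the distribution of a fixed statistic. It is identifiable, and the {\sl censored logarithmic score}
\[ -\log p_\cG(x),\qquad p_\cG=E_\mu(p\mid\cG),\]
is strictly consistent for it.

\begin{example*}
The choice $\cG=\cF$ gives the whole distribution and the ordinary logarithmic score. For a region $A$, let $\cG_A$ be generated by the measurable subsets of $A$. Then $P|_{\cG_A}$ is equivalent to $p\,1_A$. Up to a term not involving $p$, its censored logarithmic score is the censored likelihood rule
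\[ S^{CSL}(p,x;1_A)=-1_A(x)\log p(x)-1_{A^c}(x)\log P(A^c).\]
A weighted scoring rule with weight function $w$ is {\sl strictly locally proper} in the sense of \citet{hk} if it is a strictly consistent scoring function for $p\,1_A$, where $A=\{w>0\}$. \hfill$\diamond$
\end{example*}

Next, let $Y:\cX\to[-\infty,\infty]$ be a statistic, $I$ an open interval, and $\Lambda:I\to(0,1)$ a non-increasing function. Suppose that for each $P\in\cP$ the equation
\[ P(Y\le t)=\Lambda(t)\]
has exactly one solution $t\in I$. This solution is the {\sl $\Lambda$-quantile} of $Y$, a notion which goes back to \citet{frittelli}. It is identifiable, and for constant $\Lambda$ it is an ordinary quantile.

\section{Relation to hypothesis testing}\label{sec:testing}

Two forecasters report different values $t_0$ and $t_1$ of $T$. Given $n$ independent observations from $P\in\cP$, consider
\begin{equation}\label{eq:problem}
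H_0: T(P)=t_0\qquad\text{vs.}\qquad H_1:T(P)=t_1 .
\end{equation}
Tests may be randomized. Neither the level nor the UMP property changes if the hypotheses are enlarged within their closures in total variation. For $T(P)=p\,1_A$, these closures are the hypotheses of \citet{hk}.

\begin{theorem}\label{th:ump}
For an identifiable functional $T$ on $\cP$, the following are equivalent.
\begin{enumerate}
\item For all $t_0\neq t_1$, all $n\geq1$ and all $\alpha\in(0,1)$, there is a UMP level-$\alpha$ test for \eqref{eq:problem}.
\item $T$ is equivalent to a censoring functional or to a $\Lambda$-quantile of a statistic.
\end{enumerate}
In these two cases, UMP tests are given by the censored likelihood ratio test and by the one-sided sign test, respectively.
\end{theorem}

The implication from 2.\ to 1.\ is the argument of \citet{fraser}, and the converse is the new part. It is easy to apply. In both cases of the theorem, $V_C$ is closed under products. For a censoring functional $V_C$ does not depend on $C$, and for a $\Lambda$-quantile it has dimension two.

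\begin{example*}
Let $\mu$ be uniform on $[0,1]$ and $0<\mu(A)<1$. The following functionals are identifiable, and for each of them statement 1.\ of Theorem \ref{th:ump} fails.

For the conditional distribution given $A$, take a bounded $f\neq0$ which vanishes outside $A$ and has mean zero on $C$. Then $Pf^2$ is proportional to $P(A)$, which varies over $C$, so $f^2\notin V_C$. For the mean and for expectiles, $V_C=\spn(1,f)$ with $f$ taking more than two values. For the pair of value-at-risk $v$ and expected shortfall, $V_C=\spn(1,1_{\{x>v\}},x1_{\{x>v\}})$. None of these spaces is closed under products.

For a pair of distinct quantiles, $V_C$ is closed under products, but it has dimension greater than two and depends on $C$. The same holds for a quantile together with the density beyond it, which is the target of the quantile-weighted continuous ranked probability score (CRPS) with a one-sided weight. Thus the localized Neyman--Pearson lemma holds for the tail beyond a fixed threshold, but not for the tail beyond the forecast's own quantile. \hfill$\diamond$
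\end{example*}

We turn to tests built from a scoring function $S$. A {\sl score test} for \eqref{eq:problem} rejects if
\[ \sum_{k=1}^n\big(S(t_0,x_k)-S(t_1,x_k)\big)\]
exceeds a constant, accepts if the sum is below this constant, and may randomize in case of equality. Fix $\alpha$ and an alternative $Q$. Let $\beta_n(Q)$ be the infimum of the type II error at $Q$ over all level-$\alpha$ tests, and let $\beta_n^S(Q)$ be the infimum over all level-$\alpha$ score tests.

\begin{theorem}\label{th:score}
Let $T$ be any functional on $\cP$, and let $S$ be strictly consistent for $T$ with bounded score differences. The following are equivalent.
\begin{enumerate}
\item For all $t_0\ne t_1$, all $n\ge1$ and all $\alpha\in(0,1)$, some score test is UMP of level $\alpha$ for \eqref{eq:problem}.
\item There is an $\alpha\in(0,1/2)$ such that for all $t_0\neq t_1$ and all $Q$ with $T(Q)=t_1$,
\[ \liminf_{n\to\infty}\ \frac1{\sqrt n}\,\log\frac{\beta^S_n(Q)}{\beta_n(Q)}=0 .\]
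\item One of the following holds.
\begin{enumerate}
\item $T$ is equivalent to a censoring functional $P|_\cG$, and for some $\lambda>0$ and some function $a$,
\[ S(T(P),x)=-\lambda\log p_\cG(x)+a(x),\qquad P\in\cP.\]
\item There is an event $A$ such that all score differences are functions of $1_A$, and $T(P)$ is a function of $P(A)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For every other $S$ and every $\alpha<1/2$, there are therefore a problem \eqref{eq:problem}, an alternative $Q$ and a $c>0$ such that
\begin{equation}\label{eq:gap}
\beta_n^S(Q)\geq e^{c\sqrt n}\,\beta_n(Q)\qquad\text{for all large }n .
\end{equation}
For regions of interest we obtain the following characterization.

\begin{corollary}\label{cor:weighted}
Let $S(\cdot,\cdot\,;w)$ be strictly locally proper on $\cP$ with bounded score differences, and let $A=\{w>0\}$. Suppose that $\cG_A$ contains three disjoint non-null sets. Then statements 1.\ and 2.\ of Theorem \ref{th:score} hold if and only if
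$S(p,x;w)=\lambda\,S^{CSL}(p,x;1_A)+a(x)$ for some $\lambda>0$ and some function $a$.
\end{corollary}

\begin{example*}
Again let $\mu$ be uniform on $[0,1]$ and $0<\mu(A)<1$. The penalized weighted likelihood rule of \citet{pelenis} equals $P(A)$ on $A^c$, rather than a multiple of $-\log P(A^c)$. The threshold-weighted CRPS with a one-sided weight has continuous score differences, unlike $S^{CSL}$. By Corollary \ref{cor:weighted}, both rules are subject to \eqref{eq:gap}.

By Theorem \ref{th:score}, so are the conditional likelihood rule and the quantile-weighted CRPS, and indeed all strictly consistent scores with bounded differences for the functionals in the previous example. Ordinary quantiles take an intermediate position. They admit UMP tests, but no such score delivers these tests for all pairs of forecasts. \hfill$\diamond$
\end{example*}

\section{Discussion and conclusions}\label{sec:discuss}

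\citet{hk} justified the censored likelihood rule by an optimality theorem. Our results show how special this justification is. Under the assumptions of Theorem \ref{th:score}, optimality of score tests determines both the form of the target and, outside the binary case, the score. For identifiable targets, allowing tests of arbitrary form adds only the $\Lambda$-quantiles. For other targets, the choice of a score has to rest on a weaker criterion, such as maximin power, or on a restricted class of alternatives.

Both theorems concern independent observations and problems in which one of the two forecasts is correct. Theorem \ref{th:score} treats fixed critical values and does not cover studentized statistics. Theorem \ref{th:ump} covers all tests, but its proof uses levels which decrease exponentially in $n$, and it does not rule out asymptotically optimal or UMP unbiased tests. We have not determined whether a single level suffices in Theorem \ref{th:ump}, nor the full classification without identifiability.

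\section{Proofs}\label{sec:proofs}

\small

For bounded $g$, let $P^{[g]}\in\cP$ be the tilted distribution with $P$-density $e^g/Pe^g$. We begin with two standard facts. The second is the argument of \citet{fraser}.

\begin{lemma}\label{lem:fraser}
1. Let $C\ni P_0$ be a level set of an identifiable functional. Suppose that $f^2\in V_C$ for every bounded $f$ with mean zero on $C$. Then $V_C$ consists of the bounded $\cG$-measurable functions for some $\sigma$-algebra $\cG=\cG_C$, and
\begin{equation}\label{eq:cell}
C=\{P\in\cP: P|_\cG=P_0|_\cG\}.
\end{equation}
2. Let $C$ have the form \eqref{eq:cell}, let $Q\in\cP\setminus C$, and put $L_Q=q_\cG/(p_0)_\cG$. The Neyman--Pearson test with statistic $\sum_k\log L_Q(x_k)$ and size $\alpha$ under $P_0^n$ is most powerful for $C$ against $Q$. Every most powerful level-$\alpha$ test agrees with it wherever this statistic differs from its critical value.
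\end{lemma}

\begin{proof}
Ad 1. The space $V_C$ contains the constants and is closed under bounded pointwise limits. By polarization it is closed under products. The monotone class theorem gives the first claim, and identifiability gives \eqref{eq:cell}.

Ad 2. The statistic has the same distribution under all $P\in C$. It is the log-likelihood ratio of $Q$ to the distribution with density $q/L_Q$, which belongs to $C$. Both claims follow from the Neyman--Pearson lemma for this pair.
\end{proof}

The proof of Theorem \ref{th:ump} compares error probabilities up to factors $1+o(1)$, by the tilting method of \citet{bahadur}. We need the following uniform version of the local limit theorem.

\begin{lemma}\label{lem:llt}
Let $\nu_n\to\nu$ weakly, where all these distributions are supported in a fixed bounded interval and $\nu$ is non-lattice with variance $\sigma^2$. Let $\Sigma_n$ be a sum of $n$ independent variables with law $\nu_n$. Let $\theta>0$, and let $g(y)$ be $e^{-\theta y}1_{\{y\ge0\}}$ or $e^{\theta y}1_{\{y<0\}}$. Then, uniformly in $c\in\R$,
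\[ \sigma\sqrt{2\pi n}\ E\,g(\Sigma_n-c)=\frac1\theta\exp\Big(-\frac{(c-E\Sigma_n)^2}{2n\sigma^2}\Big)+o(1).\]
\end{lemma}

\begin{proof}
The function $g$ has continuous integrable majorants and minorants whose Fourier transforms have compact support and whose integrals are arbitrarily close to $1/\theta$ \citep{graham}. It suffices to prove the formula for such a function $g$, with $\hat g(0)=\int g$ in place of $1/\theta$. Let $\chi_n$ be the characteristic function of $\nu_n$ after centering. By Fourier inversion,
\[ \sqrt n\,E\,g(\Sigma_n-c)=\frac1{2\pi}\int\hat g(t/\sqrt n)\,\chi_n(t/\sqrt n)^n\,e^{it(E\Sigma_n-c)/\sqrt n}\,dt .\]
For some $\delta>0$ and all large $n$, we have $|\chi_n(t)|\le e^{-\sigma^2t^2/4}$ on $[-\delta,\delta]$. On the rest of the support of $\hat g$, the functions $|\chi_n|$ are eventually bounded by a constant smaller than one, since $\nu$ is non-lattice. Hence $\hat g(t/\sqrt n)\chi_n(t/\sqrt n)^n\to\hat g(0)e^{-\sigma^2t^2/2}$ in $L^1(dt)$, and the claim follows.
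\end{proof}

The next lemma is the main step. It turns the existence of UMP tests into a linear equation for the alternatives. The competing tests in its proof are refinements of the products $\prod_k(1+f(x_k))$ used in testing by betting, see \citet{wsr}.

\begin{lemma}\label{lem:key}
Let $P\in C\subset\cP$, and let $|f|\le1/2$ have mean zero under every member of $C$. Suppose that $\ell=\log(1+f)$ has a non-lattice distribution under $P$. Define $R,Q\in\cP$ by
\[ dR=(1+f)\,dP,\qquad dQ\propto(1+f)^2\,dP,\]
and let $g$ be the residual of $f/(1+f)$ after orthogonal projection onto $\spn(1,\ell)$ in $L^2(R)$. Let $Q'\in\cP$. Suppose that for all $n$ and $\alpha$, some level-$\alpha$ test of $C$ is most powerful against all $Q_s=(1-s)Q+sQ'$, $0\le s\le1$. Then
\[ Q'\Big(\frac{g}{1+f}\Big)=0 .\]
\end{lemma}

\begin{proof}
Write $dQ_s=(1+su)\,dQ$, where $u$ is bounded. This also defines $Q_s$ for small negative $s$. Put
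\[ r=R\ell,\qquad \sigma^2=\Var_R\ell,\qquad \kappa_n=(2\pi n\sigma^2)^{-1/2},\]
and for small $|h|$ let
\[ \ell_h=\log\big(1+(1+h)f\big),\qquad W_h=\sum_{k=1}^n\big(\ell_h(x_k)-r\big).\]
Throughout the proof, $h_n$ and $s_n$ denote sequences of order $O(n^{-1/2})$.

{\sl Step 1: Competing tests and their size.} Let $F$ be the distribution function of $f$ under $R$. Let $B_n$ be the event that the empirical distribution function of $f(x_1),\dots,f(x_n)$ is within $n^{-1/4}$ of $F$ in supremum norm. The test $\psi_{h}$ rejects on
\[ \big(\{W_h\ge0\}\cap B_n\big)\cup\{W_h\ge\log n\}.\]
For $P'\in C$, the measure $dR'=e^{\ell_{h_n}}dP'$ is a probability measure, and
\[ e^{nr}\,P'^{\,n}\psi_{h_n}\le R'^{\,n}\big(e^{-W_{h_n}}1_{\{W_{h_n}\ge0\}}1_{B_n}\big)+1/n .\]
If the distribution function of $f$ under $R'$ is farther than $2n^{-1/4}$ from $F$, then $R'^{\,n}(B_n)\le2e^{-2\sqrt n}$ by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. Along any sequence of the remaining $P'$, the law of $\ell_{h_n}$ under $R'$ converges to that of $\ell$ under $R$, so Lemma \ref{lem:llt} applies. Consequently
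\begin{equation}\label{eq:size}
\sup_{P'\in C}P'^{\,n}\psi_{h_n}\le(1+o(1))\,\kappa_ne^{-nr}.
\end{equation}

{\sl Step 2: Their type II error.} The function
\[ M(\theta,h,s)=\log Q_s\,e^{-\theta(\ell_h-r)}\]
is smooth near $(1,0,0)$. At this point its partial derivatives satisfy $M_\theta=0$ and $M_{\theta\theta}=\sigma^2$. Hence it has a smooth minimizer $\theta(h,s)$ with $\theta(0,0)=1$, and $J(h,s)=M(\theta(h,s),h,s)$ is smooth. Let $R_{h,s}$ be the tilt of $Q_s$ by $-\theta(h,s)\ell_h$. Then $R_{h,s}\ell_h=r$, we have $dR_{h,s}/dR=1+O(|h|+|s|)$ uniformly on $\cX$, and
\begin{equation}\label{eq:tilt}
dQ_s^n=e^{nJ(h,s)+\theta(h,s)W_h}\,dR_{h,s}^n .
\end{equation}
Since $e^{\theta y}1_{\{y<0\}}$ is monotone in $\theta$ and $\theta(h_n,s_n)\to1$, Lemma \ref{lem:llt} gives
\begin{equation}\label{eq:half}
Q_{s_n}^n(W_{h_n}<0)=(1+o(1))\,\kappa_n e^{nJ(h_n,s_n)}.
\end{equation}
By \eqref{eq:tilt} and the DKW inequality, for large $n$ the event $\{W_{h_n}<\log n\}\setminus B_n$ has $Q_{s_n}^n$-probability at most $2n^2e^{-\sqrt n/2}e^{nJ(h_n,s_n)}$. Therefore
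\begin{equation}\label{eq:typeII}
Q_{s_n}^n(1-\psi_{h_n})\le(1+o(1))\,\kappa_ne^{nJ(h_n,s_n)}.
\end{equation}

{\sl Step 3: The optimal test.} Fix $b\in\R$, and take $h_n=b/\sqrt n$ and $s_n=1/\sqrt n$. By \eqref{eq:size}, the tests $\psi_0$ and $\psi_{h_n}$ have a common level $\alpha_n=(1+o(1))\kappa_ne^{-nr}$. Let $\phi_n$ be the optimal test of this level, and write $W=W_0$. Its level at $P$, and a comparison with $\psi_0$ at $Q$ using \eqref{eq:tilt} and \eqref{eq:typeII}, yield
\[ R^n\big(e^{-W}\phi_n\big)\le(1+o(1))\kappa_n,\qquad R^n\big(e^{W}(1-\phi_n)\big)\le(1+o(1))\kappa_n .\]
On the other hand,
\[ e^{-W}\phi_n+e^W(1-\phi_n)\ge e^{-|W|}+\phi_n1_{\{W<0\}}\big(e^{-W}-e^W\big),\]
and $R^ne^{-|W|}=(2+o(1))\kappa_n$ by Lemma \ref{lem:llt}. So the last term in this inequality has $R^n$-expectation $o(\kappa_n)$. For each $\delta>0$ it follows that $R^n(\phi_ne^W1_{\{W<-\delta\}})=o(\kappa_n)$. Moreover, Lemma \ref{lem:llt} gives $R^n(e^W1_{\{-\delta\le W<0\}})=(1-e^{-\delta}+o(1))\kappa_n$. As $\delta$ is arbitrary, \eqref{eq:tilt} shows that
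\begin{equation}\label{eq:small}
Q^n\big(\phi_n1_{\{W<0\}}\big)=o\big(\kappa_ne^{nJ(0,0)}\big).
\end{equation}

We transfer this bound to $Q_{s_n}$. Since $(1+s_nu)^2\le(1+2s_nu)(1+O(1/n))$, the Cauchy--Schwarz inequality gives
\[ Q_{s_n}^n\big(\phi_n1_{\{W<0\}}\big)\le O(1)\,\Big[Q^n\big(\phi_n1_{\{W<0\}}\big)\ Q^n_{2s_n}(W<0)\Big]^{1/2}=o\big(\kappa_ne^{nJ(0,s_n)}\big).\]
Here we used \eqref{eq:half}, \eqref{eq:small} and $J(0,0)+J(0,2s_n)=2J(0,s_n)+O(1/n)$. Another application of \eqref{eq:half} now yields
\begin{equation}\label{eq:lower}
Q_{s_n}^n(1-\phi_n)\ge(1-o(1))\,\kappa_ne^{nJ(0,s_n)}.
\end{equation}

{\sl Step 4: Comparison.} The test $\phi_n$ is at least as powerful as $\psi_{h_n}$ at $Q_{s_n}$. By \eqref{eq:typeII} and \eqref{eq:lower},
\[ \liminf_{n\to\infty}\ n\big[J(b/\sqrt n,1/\sqrt n)-J(0,1/\sqrt n)\big]\ge0 .\]
Put $v=f/(1+f)$, the derivative of $\ell_h$ at $h=0$. At the origin, $J_h=-Rv=-Pf=0$. Taylor expansion thus gives $bJ_{hs}+b^2J_{hh}/2\ge0$ for all $b\in\R$, so that $J_{hs}=0$. At $(1,0,0)$ we have
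\[ M_{hs}=-\Cov_R(u,v),\qquad M_{\theta s}=-\Cov_R(u,\ell),\qquad M_{\theta h}=\Cov_R(v,\ell).\]
Hence $0=J_{hs}=M_{hs}-M_{\theta h}M_{\theta s}/\sigma^2=-R(ug)$. Finally, $Q'(g/(1+f))$ is a multiple of $R((1+u)g)$, which vanishes because $Rg=0$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:ump}}]
Assume statement 2., and let $C$ and $D$ be the null hypothesis and the alternative. Then $C$ has the form \eqref{eq:cell}. For a censoring functional, $L_Q$ is the same for all $Q\in D$. For a $\Lambda$-quantile, $C=\{P:P(A)=a\}$ with $A=\{Y\le t_0\}$. The convex set $D$ lies on one side of $C$, so $L_Q$ is an increasing function of $1_A$ for all $Q\in D$ or a decreasing one for all $Q\in D$. In both cases the test of Lemma \ref{lem:fraser} does not depend on $Q$, which proves statement 1.

Now assume statement 1.

{\sl Step 1: Level sets vary continuously.} Let $P,P'$ lie in a level set $C$. We claim that there is a constant $K$ such that for every level set $D\neq C$ and every $Q\in D$,
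\begin{equation}\label{eq:lsc}
\rho:=\inf_{Q'\in D}\|P'-Q'\|\le K\,\|P-Q\| .
\end{equation}
Let $\psi$ be UMP of level $1/2$ for the reversed problem $D$ against $C$, with $n=1$. Its power is at least $1/2$ throughout $C$. By identifiability, $P-\delta(P'-P)\in C$ for some $\delta>0$ which depends only on $P$ and $P'$. Hence
\[ \delta\,(P'\psi-1/2)\le(1+\delta)(P\psi-1/2)\le(1+\delta)\|P-Q\| .\]
Since $D$ is convex, separation in $L^1(\mu)$ gives a function $0\le\chi\le1$ with $P'\chi-c\ge\rho$, where $c=\sup_{Q'\in D}Q'\chi$. The test $(1+\chi-c)/2$ has level $1/2$ on $D$, so $P'\psi-1/2\ge\rho/2$. This proves \eqref{eq:lsc}.

{\sl Step 2: Every level set has the form \eqref{eq:cell}.} Let $f$ be bounded with mean zero on $C$, and let $P,P'\in C$. By Lemma \ref{lem:fraser} it suffices to show that $P'f^2=Pf^2$. This is clear if $f$ takes at most two values, since then $f^2\in\spn(1,f)$. Otherwise the support of its distribution contains points $y_1<y_2<y_3$. The ratio
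\[ \frac{\log(1+\eps y_3)-\log(1+\eps y_1)}{\log(1+\eps y_2)-\log(1+\eps y_1)}=\frac{y_3-y_1}{y_2-y_1}\Big(1-\frac{y_3-y_2}2\,\eps+O(\eps^2)\Big)\]
is irrational along some sequence $\eps\downarrow0$. Along this sequence, $\log(1+\eps f)$ is non-lattice.

Let $Q_\eps$ and $g_\eps$ be the distribution $Q$ and the residual $g$ which Lemma \ref{lem:key} associates with $P$ and $\eps f$. For small $\eps$ we have $Q_\eps f>0$, so $Q_\eps$ lies in a level set $D_\eps\ne C$. By \eqref{eq:lsc} there are $Q'_\eps\in D_\eps$ with $\|Q'_\eps-P'\|\to0$. As $D_\eps$ is convex, the lemma gives
\begin{equation}\label{eq:orth}
Q'_\eps\Big(\frac{g_\eps}{1+\eps f}\Big)=0 .
\end{equation}
Uniformly on $\cX$,
\[ \frac{\log(1+\eps f)}{\eps}\to f,\qquad -\frac2{\eps^2}\Big(\frac{\eps f}{1+\eps f}-\log(1+\eps f)\Big)\to f^2 .\]
Hence $-2g_\eps/\eps^2$ converges uniformly to the residual of $f^2$ after projection onto $\spn(1,f)$ in $L^2(P)$, which is $f^2-Pf^2-(Pf^3/Pf^2)f$. By \eqref{eq:orth} this function has mean zero under $P'$. Since $P'f=0$, we get $P'f^2=Pf^2$.

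{\sl Step 3: Comparison of the $\sigma$-algebras.} Let $C\ni P_0$ and $D\ni Q$ be distinct level sets, and form $L_Q$ relative to $C$ as in Lemma \ref{lem:fraser}. We show that
\begin{equation}\label{eq:same}
\text{if $L_Q$ takes more than two values, then } \cG_C=\cG_D .
\end{equation}
The first part of the argument follows the idea of \citet{pfanzagl}. Let $Q'\in D$, and apply Lemma \ref{lem:fraser} to a UMP test of level $1/2$. It shows that, with $P_0^n$-probability one, $\sum_k\log L_Q(x_k)$ does not lie above its median while $\sum_k\log L_{Q'}(x_k)$ lies below its median. By the bivariate central limit theorem, $\log L_Q$ and $\log L_{Q'}$ have correlation one. Thus $L_{Q'}=cL_Q^\gamma$ with $c,\gamma>0$. The same applies to $(Q+Q')/2\in D$, so that
\[ L_Q+cL_Q^\gamma=2c'L_Q^{\gamma'}\]
for some $c',\gamma'>0$. A non-trivial linear combination of three powers has at most two positive zeros. Therefore $\gamma=1$ and $L_{Q'}=L_Q$. All members of $D$ thus agree on $\cG_C$, which means $\cG_C\subset\cG_D$. Now exchange the roles of $C$ and $D$, using the member of $C$ with density $q/L_Q$. Its likelihood ratio relative to $D$ is $1/L_Q$, and so $\cG_D\subset\cG_C$. This proves \eqref{eq:same}.

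Suppose that some $\cG_C$ contains three disjoint non-null sets. If $L_Q$ takes only two values, choose a positive $\cG_C$-measurable $s$ with three values so far apart that $L_Q/s$ takes at least three values. Let $C'$ be the level set of the distribution with density proportional to $sp_0$. Applying \eqref{eq:same} twice gives $\cG_C=\cG_{C'}=\cG_D$. Hence all level sets have the same $\sigma$-algebra, and $T$ is equivalent to a censoring functional.

{\sl Step 4: The remaining case.} Otherwise every level set has the form $\{P:P(A)=a\}$ with $0<\mu(A)<1$ and $0<a<1$. It has two such representations, $(A,a)$ and $(A^c,1-a)$.

Two distinct level sets are convex and disjoint. So they have representations $(A,a)$ and $(B,b)$ such that $P(B)>b$ on the first and $Q(A)<a$ on the second. If $A\cap B$ were null, the supremum of $Q(A)$ over the second would be $1-b\le a$. This would give $P(B)\le1-a\le b$ on the first, a contradiction. If $A\setminus B$ were non-null as well, the supremum would be $1>a$. Hence $A\subset B$, and the supremum is $b\le a$. For $P$ in the first level set and $Q$ in the second,
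\begin{equation}\label{eq:cont}
P(A\triangle B)+|a-b|=P(B)-Q(B)\le\|P-Q\| .
\end{equation}

Call $(A,a)$ and $(B,b)$ aligned if $A\subset B$ and $a\ge b$, or if $B\subset A$ and $b\ge a$. We have shown that a given representation is aligned with exactly one representation of each level set. It is the one with $\Cov_\mu(1_A,1_B)>0$, and for the other one this covariance is negative. For aligned representations, the left side of \eqref{eq:cont} is at most $\|P-Q\|$.

Fix a representation $(A_*,a_*)$ of one level set. Represent the level set of each $P$ by the pair $(A_P,a_P)$ aligned with it. If $Q$ is close to $P$, then by \eqref{eq:cont} the representation for $Q$ which is aligned with $(A_P,a_P)$ has positive covariance with $1_{A_*}$, so it is $(A_Q,a_Q)$. Thus $P\mapsto(1_{A_P},a_P)\in L^1(\mu)\times\R$ is continuous. The continuous function $\Cov_\mu(1_{A_P},1_{A_Q})$ has no zero on the convex set $\cP\times\cP$, and it is positive on the diagonal. Hence all the chosen representations are mutually aligned.

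It follows that the continuous functional $t(P)=\mu(A_P)-a_P$ is equivalent to $T$. Its range $I$ is an interval. Write $(A_t,\Lambda(t))$ for the representation belonging to $t\in I$. For $s<t$ we have $A_s\subset A_t$, $\Lambda(s)\ge\Lambda(t)$ and $\mu(A_t\setminus A_s)\le t-s$. In particular, $Q(A_t)-\Lambda(t)$ has the sign of $t-t(Q)$. Both signs occur as $Q$ varies, so $I$ is open. Finally, let
\[ Y(x)=\inf\{s\in I\cap\mathbb Q: x\in A_s\},\qquad \inf\emptyset=\infty .\]
Then $\{Y\le t\}=A_t$ up to a null set for each $t\in I$, and $t(P)$ is the $\Lambda$-quantile of $Y$.
\end{proof}

For the proof of Theorem \ref{th:score}, let $C\neq D$ be the level sets of $t_0$ and $t_1$, and put
\[ d_{CD}=S(t_0,\cdot)-S(t_1,\cdot),\qquad m_{CD}=\sup_{P\in C}Pd_{CD}.\]
Strict consistency gives $m_{CD}\le0<Qd_{CD}$ for $Q\in D$. Hence $d_{CD}$ is non-constant, and
\begin{equation}\label{eq:halfspaces}
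C=\{P\in\cP: Pd_{CD}\le m_{CD}\text{ for all }D\ne C\}.
\end{equation}
In particular, $C$ is convex and closed in $\cP$. Call a bounded non-constant $f$ a {\sl supporting function} of $C$ if $\max_{P\in C}Pf$ exists and equals zero. Let $H_f=\{P\in\cP:Pf=0\}$. Each $P\in\cP$ has exactly one tilt $P^{[\tau f]}$, $\tau\in\R$, in $H_f$. If $P\in C\cap H_f$ and $Q=P^{[f]}$, then the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:pyth}
\KL(P'\|Q)=\KL(P'\|P)+\KL(P\|Q)-P'f ,\qquad P'\in C.
\end{equation}
Thus $P$ is the unique minimizer of $\KL(\cdot\|Q)$ over $C$, that is, the $I$-projection of \citet{csiszar}.

\begin{lemma}\label{lem:proj}
Assume statement 2.\ of Theorem \ref{th:score}.
\begin{enumerate}
\item The function $f=d_{CD}-m_{CD}$ is a supporting function of $C$. Every $Q\in D$ has the form $P^{[\tau f]}$ with $P\in C\cap H_f$ and $\tau>0$.
\item Let $f$ be any supporting function of $C$, let $P\in C\cap H_f$, and let $D$ be the level set of $P^{[f]}$. Then $D\neq C$, and $f$ is a positive multiple of $d_{CD}-m_{CD}$.
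\item If $f$ is a supporting function of $C$, $P\in C$ and $P^{[\tau f]}\in H_f$, then $P^{[\tau f]}\in C$.
\item If $f$ is a supporting function of $C$, then $Pf^2$ is constant on $C\cap H_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ad 1. Let $f=d_{CD}-m_{CD}$, $\Delta=\sum_kf(x_k)$ and $z=\Phi^{-1}(1-\alpha)>0$, where $\Phi$ is the standard normal distribution function. Fix $Q\in D$. Since $\operatorname{ess\,inf}f<0<Qf$, there is a $\tau>0$ such that $P_*=Q^{[-\tau f]}$ satisfies $P_*f=0$. With $\rho=\KL(P_*\|Q)$ we have
\begin{equation}\label{eq:change}
dQ^n=e^{-n\rho+\tau\Delta}\,dP_*^n .
\end{equation}
The critical value for $\Delta$ of a level-$\alpha$ score test is at least the $(1-\alpha)$-quantile of $\Delta$ under any $P\in C$. By the central limit theorem, with $\sigma_P^2=\Var_Pf$,
\begin{equation}\label{eq:scorelower}
\beta_n^S(Q)\ge Q^n\big(\Delta<nPf+(z\sigma_P+o(1))\sqrt n\big),\qquad P\in C.
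\end{equation}
Here $Pf$ can be taken arbitrarily close to zero. Cram\'er's theorem, and continuity of the rate function at zero, give $\beta_n^S(Q)\ge e^{-n\rho-o(n)}$.

Suppose that $P_*$ lies in a level set $E\ne C$. Then $d'=d_{CE}$ has negative mean on $C$, while $P_*d'>0$. Consider the test which rejects if $\Delta>K\sqrt n$ or $\sum_kd'(x_k)>K\sqrt n$. For large $K$ it has level $\alpha$, by Chebyshev's inequality. By \eqref{eq:change} and Hoeffding's inequality, its type II error is at most
\[ e^{-n\rho+\tau K\sqrt n}\,P_*^n\Big(\sum_kd'(x_k)\le K\sqrt n\Big)\le e^{-n\rho-cn}\]
for some $c>0$ and all large $n$. This contradicts the assumption. Hence $P_*\in C$, which proves part 1.

Ad 2. The distribution $Q=P^{[f]}$ has $Qf>0$, so $D\ne C$. By part 1.\ and \eqref{eq:pyth}, both $P$ and $Q^{[-\tau d_{CD}]}$, for some $\tau>0$, minimize $\KL(\cdot\|Q)$ over $C$. They therefore coincide, and $f=\tau(d_{CD}-m_{CD})$.

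Ad 3. By part 2.\ we may take $f=d_{CD}-m_{CD}$. Since $d_{DC}=-d_{CD}$, part 1.\ for the pair $(D,C)$ shows that some tilt $Q$ of $P$ in direction $f$ lies in $D$. Part 1.\ for the pair $(C,D)$ shows that the tilt of $Q$ in $H_f$ belongs to $C$. This is also the tilt of $P$ in $H_f$.

Ad 4. Again take $f=d_{CD}-m_{CD}$. By the proof of part 3., each member of $C\cap H_f$ is the distribution $P_*$ of part 1.\ for some $Q\in D$. It therefore suffices to exclude that $\sigma_{P_*}<\sigma_P$ for some $P\in C\cap H_f$. In that case choose $\sigma_{P_*}<s_1<s_2<s_3<\sigma_P$. By \eqref{eq:change}, \eqref{eq:scorelower} and the central limit theorem under $P_*$,
\[ \beta_n^S(Q)\ge c\,e^{-n\rho+\tau zs_3\sqrt n}\]
for some $c>0$ and all large $n$.

Let $\hat\sigma$ be the empirical standard deviation of $f(x_1),\dots,f(x_n)$. Consider the test which rejects on
\[ \{\Delta>zs_2\sqrt n,\ \hat\sigma\le s_1\}\cup\{\Delta>K\sqrt n\}.\]
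Take any sequence $P_n\in C$ for which $\sigma_{P_n}$ converges. If the limit exceeds $s_1$, the probability of the first event tends to zero. Otherwise its limit superior is at most $1-\Phi(zs_2/s_1)<\alpha$, by the central limit theorem for bounded triangular arrays. So for large $K$ and all large $n$ the test has level $\alpha$. Since $P_*^n(\hat\sigma>s_1)$ is exponentially small in $n$, \eqref{eq:change} bounds its type II error by
\[ e^{-n\rho}\big(e^{\tau zs_2\sqrt n}+e^{\tau K\sqrt n}P_*^n(\hat\sigma>s_1)\big)\le2\,e^{-n\rho+\tau zs_2\sqrt n}\]
for large $n$. As $s_2<s_3$, this contradicts the assumption.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:score}}]
Clearly 1.\ implies 2. In case 3(a), statement 1.\ follows from Lemma \ref{lem:fraser}. In case 3(b) we may assume that $d_{CD}$ increases with $1_A$. Then $a=\sup_{P\in C}P(A)<Q(A)$ for all $Q\in D$. The one-sided binomial test of $P(A)\le a$ is a score test. It is the Neyman--Pearson test against $Q$ of the distribution which gives mass $a$ to $A$ and has the same conditional distributions on $A$ and $A^c$ as $Q$. That distribution lies in the closure of $C$, so the test is UMP.

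Now assume statement 2. We distinguish two cases.

{\sl Case 1: Every supporting function of every level set has mean zero throughout that level set.} By Lemma \ref{lem:proj}, part 1., the functional is then identifiable, and $d_{CD}\in V_C\cap V_D$ for all $C\neq D$. Fix $C\ni P_0$. Each bounded $f\ne0$ with mean zero on $C$ is a supporting function, so $f^2\in V_C$ by part 4. By Lemma \ref{lem:fraser}, $C$ has the form \eqref{eq:cell}, and each $d=d_{CD}$ is $\cG$-measurable.

By Lemma \ref{lem:proj}, part 1., each member of $D$ is a tilt in direction $d$ of a member of $C$, and conversely. The mean of $d$ under $P^{[\tau d]}$ is strictly increasing in $\tau$ and does not depend on $P\in C$. Since $d\in V_D$, there is a single $\tau>0$ with
\[ D=\{P^{[\tau d]}:P\in C\}=\{Q\in\cP:Q|_\cG=P_0^{[\tau d]}|_\cG\}.\]
Thus $T$ is equivalent to $P|_\cG$. As $C$ was arbitrary, all pairs of level sets satisfy
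\begin{equation}\label{eq:prop}
d_{CD}=\lambda_{CD}\log(q_\cG/p_\cG)+\text{const},\qquad P\in C,\ Q\in D,
\end{equation}
with $\lambda_{CD}=\lambda_{DC}>0$. If $\cG$ is generated by one event, 3(b) holds.

Otherwise the space $U$ of bounded $\cG$-measurable functions modulo constants has dimension at least two. Identify level sets with points of $U$ through $\log p_\cG$. By \eqref{eq:prop} and the identity $d_{CD}+d_{DE}=d_{CE}$, the three coefficients belonging to a non-degenerate triangle in $U$ agree. Given two pairs $(C,D)$ and $(C',D')$, choose $E$ outside all lines through two of these points. Then $\lambda_{CD}=\lambda_{CE}=\lambda_{C'E}=\lambda_{C'D'}$. Hence there is one $\lambda>0$ with
\[ S(T(P),x)=-\lambda\log p_\cG(x)+a(x)+b(P)\]
for some functions $a$ and $b$. Consistency gives $|b(P)-b(Q)|\le\lambda\max\{\KL(P\|Q),\KL(Q\|P)\}$. Divide the segment from $P$ to $Q$ into $N$ equal parts. Each increment of $b$ is $O(N^{-2})$, so $b$ is constant, and 3(a) holds.

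{\sl Case 2: Some level set $C$ has a supporting function $f$ and a member $P$ with $Pf<0$.} Let $g$ be a supporting function of $C$ which is not a positive multiple of $f$. It cannot be a negative multiple either. We claim that $H_f\cap H_g=\emptyset$.

Suppose not. Then $1,f,g$ are linearly independent, and every non-zero combination of $f$ and $g$ is positive on a non-null set. Hence
\[ \Psi(\xi,\eta)=\log Pe^{\xi f+\eta g}\]
is strictly convex and coercive on $\R^2$. Minimize $\Psi$ over the non-empty closed set of those $(\xi,\eta)$ for which $P^{[\xi f+\eta g]}\in C$. By Lemma \ref{lem:proj}, part 3., minimizing $\Psi$ in either coordinate does not lead out of this set. So both partial derivatives vanish at the minimizer, which means that $C\cap H_f\cap H_g\ne\emptyset$.

Consequently $f+\gamma g$ is a supporting function of $C$ for each $\gamma>0$. By part 3., some $P^{[\tau(f+\gamma g)]}$ lies in $C\cap H_{f+\gamma g}=C\cap H_f\cap H_g$. Here $\tau>0$, because $P(f+\gamma g)<0$. Thus the unique stationary point of $\Psi$ has the form $(\tau,\tau\gamma)$ with $\tau>0$, for every $\gamma>0$. This is impossible, and the claim follows.

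The convex set $H_f$ meets $C$ and avoids each such $H_g$, so $g$ has negative mean throughout $H_f$. By \eqref{eq:halfspaces}, $H_f\subset C$. By Lemma \ref{lem:proj}, part 4., the mean of $f^2$ is constant on the whole hyperplane $H_f$, so $f^2\in\spn(1,f)$. Therefore $f$ takes two values, and we may assume that $f=1_A-a$.

Any $Q$ with $Q(A)>a$ is a positive tilt in direction $f$ of a member of $H_f$. By Lemma \ref{lem:proj}, part 2., $d_{CE}$ is thus an increasing affine function of $1_A$ for every level set $E$ which meets $\{Q:Q(A)>a\}$. Fix one such level set $D$. By part 1.\ for the pair $(D,C)$, it has a supporting function $a'-1_A$ with $a'>a$. By the same part it contains the corresponding tilts of all members of $H_f$, that is, the whole hyperplane $\{Q:Q(A)=a'\}$. As before, $d_{DE}$ is a function of $1_A$ for every level set $E$ which meets $\{Q:Q(A)<a'\}$.

Every level set meets one of these two half-spaces. Since $d_{CE}=d_{CD}+d_{DE}$, all score differences are functions of $1_A$. By strict consistency $T(P)$ depends only on $P(A)$, so 3(b) holds.
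\end{proof}

\begin{proof}[{\sl Proof of Corollary \ref{cor:weighted}}]
Apply Theorem \ref{th:score} to $T(P)=P|_{\cG_A}$. Each $V_C$ consists of the bounded $\cG_A$-measurable functions and has dimension at least three. This excludes 3(b), and it forces $\cG=\cG_A$ in 3(a).
\end{proof}

\end{document}
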